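\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
{\theorembodyfont{\rmfamily} \newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tm}{\times}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{On the homotopy type of uniformly hyperbolic chain control sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a chain control set of a control-affine system on a compact manifold. Suppose that $Q$ is uniformly hyperbolic without center bundle and that its lift is isolated. We show that all coverings of $Q$ are trivial, and that $Q$ is contractible if its stable or its unstable bundle is zero. Conversely, every simply connected finite CW complex is homotopy equivalent to such a set $Q$, for a smooth system in a dimension depending on the complex. A one-dimensional unstable bundle suffices for this.
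\end{abstract}

{\small {\bf Keywords:} Control-affine system; chain control set; uniform hyperbolicity; homotopy type}

{\small {\emph{AMS Subject Classification (2020)}}: 93C10; 93B05; 37D05; 55P15}

\section{Introduction}

Under a small time-dependent forcing, a hyperbolic equilibrium of a differential equation turns into a bounded solution. As the forcing varies, these solutions sweep out a region of the state space. For a linear system $\dot x = Ax + Bu$ with a hyperbolic matrix $A$ and a compact convex control range, this region is convex, because it is a linear image of the set of controls.

For a control-affine system
\begin{equation*}
 \Sigma:\ \dot x = f_0(x) + \sum_{i=1}^m u_i(t)f_i(x),\quad u\in\UC,
\end{equation*}
the global counterpart of this region is a chain control set $Q$ which is uniformly hyperbolic without center bundle. Controllability on such sets was studied in \cite{CDu}, their invariance entropy in \cite{DK1}, and examples on flag manifolds in \cite{DK2}; see \cite{Ka2} for a survey. The basic structure theorem is due to Kawan \cite{Ka1}. It concerns the lift
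\begin{equation*}
 \QC = \{(u,x)\in\UC\tm M\ :\ \varphi(\R,x,u)\subset Q\},
\end{equation*}
where $M$ is the state space and $\varphi$ the solution map. If $\QC$ is isolated, and if a Lie algebra rank condition and a local controllability condition hold, then $\QC$ is the graph of a continuous map $\UC\rightarrow Q$. In particular, $\QC$ is contractible.

This leaves the shape of $Q$ itself undetermined, since every Peano continuum is a continuous image of an interval. We ask whether $Q$ is contractible as well, and if not, which homotopy types it can have. For finite complexes, Theorem \ref{thm_main} gives the complete answer. \emph{If the dimension of $M$ and the number of inputs are unrestricted, a finite CW complex is homotopy equivalent to such a set $Q$ with isolated lift if and only if it is simply connected.} This remains true if the dimension of the unstable bundle is prescribed to be any number $k\geq1$, whereas $k=0$ forces contractibility.

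The restriction on $Q$ comes from the possibility to join the past of one trajectory to the future of another. Our examples are triangular systems in which a stable variable is temporarily spread over a copy of the given complex. This happens only while the unstable variable is about to leave its admissible range. Such states can stay in $Q$ only by taking one of finitely many separate routes, and each route is open only over a contractible piece of the complex. When the stable variable is later reset, these pieces are coned off separately, which leaves the homotopy type intact.

Homotopy has entered the theory of control sets in other ways. Colonius and Spadini \cite{CSp} and Colonius, K{\i}z{\i}l and San Martin \cite{CKS} study homotopies through trajectories, and Santana \cite{San} computes homotopy groups of invariant control sets of certain semigroups on flag manifolds. We know of no work in the literature on the homotopy type of nonlinear hyperbolic chain control sets of saddle type.

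Section \ref{sec_tools} recalls some topological facts. Section \ref{sec_main} establishes first the restrictions and then the examples. In Section \ref{sec_appl} we deduce that arbitrarily many continuous controllers can be necessary to keep the state in $Q$, even for fully actuated systems.

\section{Homotopy properties of definable sets}\label{sec_tools}

The sets in our examples are described by smooth cut-off functions. To know that they are polyhedra, we build these functions from
\begin{equation*}
 c(t) := \frac{\rme^{-1/t}}{\rme^{-1/t}+\rme^{-1/(1-t)}}\quad (0<t<1),
\end{equation*}
extended by $0$ for $t\leq0$ and by $1$ for $t\geq1$. We also use the bump function $b(t) := c(1+t)c(1-t)$. \emph{Definable} means definable in the real field with the exponential function, which is o-minimal by \cite{Wil}. In the following lemma, (i) and (ii) are consequences of the triangulation theorems for definable sets and functions \cite[Ch.~4]{Cos}, and (iii) follows from (i) and the theorem of Smale \cite{Sma}.

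\begin{lemma}\label{lem_tools}
Let $X$ be a compact definable set.
\begin{enumerate}
\item[(i)] $X$ has a triangulation in which finitely many given closed definable subsets are subcomplexes.
\item[(ii)] If $f:X\rightarrow[0,\infty)$ is continuous and definable, then $\{f\leq r\}$ deformation retracts onto $\{f=0\}$ for all small $r>0$.
\item[(iii)] A continuous definable surjection $X\rightarrow X'$ with contractible fibers is a homotopy equivalence.
\end{enumerate}
\end{lemma}

If $A\subset X$ is a closed cofibration and both spaces are contractible, then $A$ is a strong deformation retract of $X$ \cite[Cor.~0.20]{Hat}. Hence, for compact definable sets,
\begin{equation}\label{eq_glue}
 X_2 \mbox{ and } X_1\cap X_2 \mbox{ contractible}\quad\Rightarrow\quad X_1\cup X_2\simeq X_1,
\end{equation}
where $\simeq$ denotes homotopy equivalence.

\section{The main result}\label{sec_main}

\subsection{Preliminaries and assumptions}

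Let $M$ be a compact Riemannian manifold, $f_0,\ldots,f_m$ vector fields of class $\CC^1$, and $U\subset\R^m$ a compact convex set. With the weak$^*$-topology, $\UC=L^\infty(\R,U)$ is compact and admits a metric $d_\UC$. We write $\theta_t$ for the shift on $\UC$ and $\Phi_t(u,x)=(\theta_tu,\varphi(t,x,u))$ for the control flow. The shift is chain transitive. The chain control sets are exactly the projections to $M$ of the chain recurrent components of $\Phi$, and these components are their lifts \cite[Ch.~4]{CKl}. Each component is connected, and the restriction of $\Phi$ to it is chain transitive.

For brevity, we call a chain control set $Q$ \emph{hyperbolic} if it satisfies the standing assumptions of \cite{Ka1}:
\begin{enumerate}
\item[(H1)] The lift $\QC$ is the largest $\Phi$-invariant set in one of its neighborhoods.
\item[(H2)] For $(u,x)\in\QC$ there are splittings $T_xM=E^-_{u,x}\oplus E^+_{u,x}$, invariant under the linearized flow, such that $E^-$ is uniformly exponentially contracted in forward time and $E^+$ in backward time.
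\end{enumerate}
The constant $\dim E^+_{u,x}$ is the \emph{index} of $Q$. We put $Q(u):=\{x:(u,x)\in\QC\}$.

Let $u\wedge v$ be the control which equals $u$ on $(-\infty,0)$ and $v$ on $[0,\infty)$. By the definition of the weak$^*$-topology, uniformly in $u$ and $v$,
\begin{equation}\label{eq_asym}
 \lim_{t\rightarrow\infty}d_\UC(\theta_t(u\wedge v),\theta_tv)=0,\qquad \lim_{t\rightarrow-\infty}d_\UC(\theta_t(u\wedge v),\theta_tu)=0.
\end{equation}

\subsection{Statement of results and proofs}

We need Kawan's theorem without its rank and controllability conditions. This version follows from his intermediate results.

\begin{proposition}\label{prop_graph}
The lift of a hyperbolic chain control set $Q$ is the graph of a continuous surjection $\Gamma:\UC\rightarrow Q$.
\end{proposition}

\begin{proof}
The shadowing lemma of \cite{MZh}, as applied in Steps 1 and 2 of the proof of \cite[Prop.~3.1]{Ka1}, provides $\alpha,\beta>0$ with two properties. First, trajectories in $Q$ with the same control coincide if their distance is at most $2\beta$ at all integer times. Second, if $\|u-v\|_\infty\leq\alpha$ and $x\in Q(u)$, there is $x'\in Q(v)$ with
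\begin{equation*}
 d(\varphi(j,x,u),\varphi(j,x',v))\leq\beta\quad\mbox{for all integers } j.
\end{equation*}
Thus $x'$ is unique, and by symmetry $x\mapsto x'$ is a bijection $Q(u)\rightarrow Q(v)$. The map $(u,v,x)\mapsto x'$ has a closed graph and a compact target, so it is continuous.

Fix a constant control $u^0$ and an integer $l\geq1$ with $l\alpha\geq\operatorname{diam}U$. Composing the above bijections along the controls $u^0+\frac jl(u-u^0)$, $0\leq j\leq l$, gives a continuous bijection $\UC\tm Q(u^0)\rightarrow\QC$ over $\UC$. By compactness, it is a homeomorphism. Since $\QC$ is connected and $Q(u^0)$ is finite \cite[Prop.~3.3]{Ka1}, the set $Q(u^0)$ is a point.
\end{proof}

It follows that $\varphi(t,\Gamma(u),u)=\Gamma(\theta_tu)$. Concatenation of trajectories gives
\begin{equation}\label{eq_concat}
 \varphi(\R_+,\Gamma(u),v)\subset Q\quad\Rightarrow\quad\Gamma(u\wedge v)=\Gamma(u).
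\end{equation}

\begin{proposition}\label{prop_restr}
A hyperbolic chain control set $Q$ is a Peano continuum, and all coverings of $Q$ are trivial. If the index is $0$ or $\dim M$, then $Q$ is contractible.
\end{proposition}

\begin{proof}
Being a convex subset of a locally convex space, $\UC$ is contractible and locally path connected. So $Q=\Gamma(\UC)$ is a Peano continuum. Given a covering $\tilde Q\rightarrow Q$ and a point of $\tilde Q$, there is a lift $\tilde\Gamma:\UC\rightarrow\tilde Q$ of $\Gamma$ whose image contains this point. Put
\begin{equation*}
 \mathcal R:=\{(u,v):\Gamma(u)=\Gamma(v)\},\qquad \mathcal D:=\{(u,v)\in\mathcal R:\tilde\Gamma(u)\neq\tilde\Gamma(v)\}.
\end{equation*}
Two lifts of the same map agree on an open and closed set, so $\mathcal D$ is open and closed in $\mathcal R$. In particular, $\mathcal D$ is compact and has positive distance from the diagonal.

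Let $(u,v)\in\mathcal R$. By \eqref{eq_concat}, the pairs $(\theta_t(u\wedge v),\theta_tv)$, $t\geq0$, form a path in $\mathcal R$. By \eqref{eq_asym}, this path approaches the diagonal, so it does not meet $\mathcal D$. Hence $\tilde\Gamma(u\wedge v)=\tilde\Gamma(v)$. Using $t\leq0$, we obtain $\tilde\Gamma(u\wedge v)=\tilde\Gamma(u)$ in the same way. Therefore $\tilde\Gamma$ factors through the quotient map $\Gamma$. This yields a continuous section through the given point, so the covering is trivial.

Now let the index be $0$. By (H2) and compactness, there are $T,r>0$ such that
\begin{equation*}
 d(x,\Gamma(u))\leq r\quad\Rightarrow\quad d(\varphi(T,x,u),\Gamma(\theta_Tu))\leq\tfrac12d(x,\Gamma(u)).
\end{equation*}
For any $u,v$, the curves $\Gamma(\theta_tu)$ and $\Gamma(\theta_t(u\wedge v))$ solve the same equation for $t\leq0$, and by \eqref{eq_asym} their distance tends to zero as $t\rightarrow-\infty$. Iterating the estimate shows that $\Gamma(u\wedge v)=\Gamma(u)$. Thus $Q$ is forward invariant under all controls. For a constant control $u^0$, the points $\varphi(t,\Gamma(u),u^0)=\Gamma(\theta_t(u\wedge u^0))$ converge to $\Gamma(u^0)$, uniformly in $u$. This is a contraction of $Q$ with parameter $t\in[0,\infty]$. For index $\dim M$, reverse time.
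\end{proof}

We turn to the examples, beginning with a suitable model of the given complex.

\begin{lemma}\label{lem_model}
Every simply connected finite CW complex $W$ is homotopy equivalent to a finite simplicial complex $S$, with at least two vertices, such that
\begin{equation}\label{eq_star}
 \mbox{the $1$-skeleton of $S$ lies in the closed star $S_0$ of a vertex $e_0$.}
\end{equation}
\end{lemma}

\begin{proof}
Take a finite simplicial complex homotopy equivalent to $W$ and attach a cone with apex $e_0$ to its $1$-skeleton. The result satisfies \eqref{eq_star}. As the inclusion of the $1$-skeleton is null-homotopic, it is homotopy equivalent to the wedge of $W$ and finitely many $2$-spheres. We remove these spheres one at a time. It suffices to show that if $S$ is simply connected and satisfies \eqref{eq_star}, then the space obtained by attaching a $3$-cell along a nonzero class $\alpha\in\pi_2(S)$ again has a model satisfying \eqref{eq_star}.

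Represent $\alpha\in\pi_2(S)\cong H_2(S,S_0)$ by a sum $t_0+\cdots+t_{r-1}$ of oriented triangles not in $S_0$, with repetitions allowed. On new vertices $0,\ldots,4r-1$ form the tetrahedra $\{j,j+1,j+2,j+3\}$. Their union is a $3$-ball all of whose edges lie in the boundary. To each of the disjoint boundary triangles $\{4i,4i+1,4i+3\}$ attach a prism, triangulated without additional vertices. This gives a $3$-ball $D$. Glue the free end of the $i$-th prism to $t_i$, matching the boundary orientation of $D$ with the orientation of $t_i$. Since the prisms have disjoint sets of new vertices, we obtain a simplicial complex.

Let $G$ be the union of the remaining boundary triangles of $D$ in this complex. It contains all new edges and does not contain $e_0$. Adding the cone $e_0*G$ restores \eqref{eq_star}. This cone meets $S$ in the cone over $\bigcup_i\partial t_i$, so $S\cup(e_0*G)$ deformation retracts onto $S$. The full complex arises from $S\cup(e_0*G)$ by attaching the $3$-cell $D$. Modulo the star of $e_0$, the boundary of $D$ is $\sum_it_i$. Hence the attaching map represents $\alpha$.
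\end{proof}

For $N\geq1$ we use the notation
\begin{equation*}
 \delta:=\frac1{2N+2},\quad C:=[-1,1]^{2N},\quad P:=\Bigl\{(p_0,\ldots,p_N)\in[0,1]^{N+1}:\sum_ip_i\geq1\Bigr\}.
\end{equation*}
Every $p\in P$ has a coordinate $p_i\geq2\delta$. The next proposition produces $W$ from the cube $C$ by two operations which a control system can carry out, namely an isotopy and a convex thickening.

\begin{proposition}\label{prop_family}
Let $W$ be a simply connected finite CW complex. There are $N\geq1$, $\ep\in(0,\frac1{10}]$ and a smooth definable family of diffeomorphisms $h_{\kappa,p}$ of $\R^{2N}$, $\kappa\in[0,1)$, $p\in\R^{N+1}$, such that the following holds, where
\begin{equation*}
 F(\kappa,\rho,p):=(1-\rho)h_{\kappa,p}(C)+\rho C,\qquad\rho\in[0,1].
\end{equation*}
\begin{enumerate}
\item[(i)] $h_{0,p}$ is the identity, $h_{\kappa,p}(C)\subset C$, and $h_{\kappa,p}$ fixes the vertices of $C$. Consequently, $F(\kappa,\rho,p)$ increases with $\rho$, and it equals $C$ if $\kappa=0$ or $\rho\geq\frac12$.
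\item[(ii)] In the region $p_i\geq\delta$, the map $h_{\kappa,p}$ does not depend on $p_i$.
\item[(iii)] The set $E:=\{(p,\xi):p\in P,\ \xi\in F(1-\ep,\ep,p)\}$ is homotopy equivalent to $W$, and each of the sets $E\cap\{p_i=1\}$ is contractible.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} We spread $W$ over $P$, adapting the usual proof of the nerve theorem (cf.~\cite[Sec.~4.G]{Hat}). Realize the complex $S$ of Lemma \ref{lem_model} in $\R^N$, with $e_0=0$ and with the unit vectors $e_1,\ldots,e_N$ as its other vertices. Let $S_i$ be the closed star of $e_i$ and $O:=\bigcup_j[e_0,e_j]\subset S$. For each closed simplex $\sigma$ of $S$ put
\begin{equation*}
 \chi_\sigma(p):=\prod_{i:\,\sigma\not\subset S_i}c(1-p_i/\delta),\qquad
 X_p:=O\cup\bigcup_\sigma\bigcup_{e_j\in\sigma}\bigl(e_j+\chi_\sigma(p)(\sigma-e_j)\bigr).
\end{equation*}
The sets $X_p\subset S$ grow when coordinates of $p$ decrease.

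Let $p^i\in P$ be the point with $i$-th coordinate $1$ and all others $0$. Then $X_{p^i}=O\cup S_i$. By \eqref{eq_star}, an edge $[e_0,e_j]$ either lies in the cone $S_i$ or meets it only in $e_0$. So $X_{p^i}$ is contractible.

Next, consider the projection of $X:=\{(p,w):p\in P,\ w\in X_p\}$ to $S$. Its fiber over $w\in O$ is $P$. If $w\notin O$, let $\sigma$ be the smallest simplex containing $w$ and $w_{\max}$ the largest barycentric coordinate of $w$. Since $\chi_{\sigma'}\leq\chi_\sigma$ for $\sigma'\supset\sigma$, the fiber is $\{p\in P:\chi_\sigma(p)\geq1-w_{\max}\}$. For $e_i\in\sigma$, this set contains $p^i$ and is star-shaped with respect to it. Lemma \ref{lem_tools}(iii) gives $X\simeq S\simeq W$.

\emph{Step 2.} Let $I:=[-1,1]^N$. We construct a smooth definable map $\gamma:\R^{N+1}\tm\R^N\rightarrow\R^N$ such that $\gamma(p,\cdot)$ has image $X_p$ and vanishes outside $\inner I$. For each pair $(\sigma,e_j)$ with $e_j\in\sigma$, choose bump functions $\beta_1,\beta_2:\R^N\rightarrow[0,1]$ such that $\beta_1=1$ on the support of $\beta_2$ and $\beta_2=1$ on a small cube. The supports of the functions $\beta_1$ for different pairs are taken to be disjoint subsets of $\inner I$. Using iterated convex combinations of the vertices, choose a smooth definable map $q:\R^N\rightarrow\sigma$ sending the small cube onto $\sigma$. Then let $\gamma(p,s)$ be the sum, over all pairs, of
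\begin{equation*}
 \beta_1(s)e_j+\beta_2(s)\chi_\sigma(p)(q(s)-e_j).
\end{equation*}
Take a bump function $\psi$ with $\psi=1$ on $\frac34I$ and $\psi=0$ outside $\inner I$, and define
\begin{equation*}
 h_{\kappa,p}(s,w):=\bigl(s,\ w+\kappa\psi(s)(\gamma(p,s/\ep)-w)\bigr),\qquad(s,w)\in\R^N\tm\R^N.
\end{equation*}
Properties (i) and (ii) are immediate. For the last assertion in (i), note that $C$ is the union of the cubes $\frac12\xi+\frac12C$ over the vertices $\xi$ of $C$.

\emph{Step 3.} Put $\ep':=1-(1-\ep)^2$. The set $F(1-\ep,\ep,p)$ is the union over $\bar s\in I$ of the boxes
\begin{equation*}
 \bigl[(1-\ep)\bar s+\ep I\bigr]\tm\bigl[(1-\ep')\psi(\bar s)\gamma(p,\bar s/\ep)+\bigl(1-(1-\ep')\psi(\bar s)\bigr)I\bigr].
\end{equation*}
Call such a box \emph{central} if $\bar s\in\inner(\ep I)$. The first factor of a central box contains $0$ and lies in $\frac15I$. The second factor of any other box is a cube $rI$ with $r\geq\ep'$, and $r>\ep'$ is possible only if its first factor misses $\frac12I$. The first factors of the non-central boxes cover $I$, because a cube of side length $2\ep/(1-\ep)$ does not fit into $\ep I$.

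We deform this set in two stages. First, for $s\notin\frac12I$, move $w$ linearly to the nearest point of $\ep'I$, and leave the points with $s\in\frac12I$ fixed. This is continuous, since $w\in\ep'I$ when $s$ is on the boundary of $\frac12I$. What remains is the union of $I\tm\ep'I$ and the central boxes. Second, move $s$ linearly to $0$. We arrive at $\{0\}\tm((1-\ep')X_p+\ep'I)$.

The formulas for both deformations are independent of $p$. With $r:=\ep'/(1-\ep')$, we obtain
\begin{equation*}
 E\simeq\{(p,w):p\in P,\ w\in X_p+rI\},\qquad E\cap\{p_i=1\}\simeq X_{p^i}+rI.
\end{equation*}
For the second equivalence we have also lowered the coordinates $p_j$, $j\neq i$, to zero. The maximum-norm distance from $w$ to $X_p$ is a continuous definable function of $(p,w)$. Hence Lemma \ref{lem_tools}(ii) and Step 1 give (iii) for small $\ep$.
\end{proof}

\begin{proposition}\label{prop_real}
Every simply connected finite CW complex $W$ is homotopy equivalent to a hyperbolic chain control set of index $1$ with nonempty interior. The system can be chosen of class $\CC^\infty$, with a product of spheres as its state space and a polytope as its control range.
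\end{proposition}

\begin{proof}
We define a system on a Euclidean space, verify hyperbolicity, determine its bounded trajectories, and compute the homotopy type of their union.

\emph{Step 1.} The system is driven by the planar equation
\begin{equation}\label{eq_z}
 \dot z=\mu\left[\begin{pmatrix}-\frac1{10}&1\\-1&-\frac1{10}\end{pmatrix}z+u_0\begin{pmatrix}c(2-2z_1)\\0\end{pmatrix}\right],\qquad u_0\in[0,6],
\end{equation}
with a constant $\mu>0$. Since $c(2-2z_1)$ is nonincreasing in $z_1$, solutions with the same control approach each other at rate at least $\mu/10$. Let $Z$ be the compact set of points on solutions that are bounded on $\R$. It is forward invariant, and the flow for $u_0=0$ contracts it to $0$.

For $0\leq t\leq\frac12$, the point $(t,-10t)$ is an equilibrium for $u_0=10.1\,t$. So $Z$ contains a radial segment of length $5$, together with its forward images under the flow for $u_0=0$. As $5\rme^{-\pi/5}>2$, it contains the disk $|z|\leq2$. On the open set $\{z_1>1,\ |z|<2\}$ the right-hand side of \eqref{eq_z} is nonzero and independent of $u_0$. For small $\mu$, this set therefore contains a flow box with coordinates $(\tau,\eta)\in[-2,7]\tm[-5,5]$, in which
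\begin{equation*}
 \dot\tau=1,\qquad\dot\eta=0.
\end{equation*}
Let $B:=[0,5]\tm[-3,3]$ and $B':=[-1,6]\tm[-4,4]$. Choose a smooth function $\nu:\R^2\rightarrow[0,1]$ with $\nu=0$ on $B$ and $\nu=1$ outside $B'$. A visit to $B'$ takes time $7$, and successive visits are at least one time unit apart. Hence every solution satisfies
\begin{equation}\label{eq_nu}
 \int_t^{t+8}\nu(z(t'))\,\mathrm dt'\geq1.
\end{equation}

Take the data of Proposition \ref{prop_family}, and put $J:=[-1,2N+1]$ and
\begin{equation*}
 \omega(p,\zeta):=\sum_{i=0}^Nc(p_i/\delta-1)\,b(\zeta-2i)\in[0,1],\qquad V(\kappa,p,\cdot):=(\partial_\kappa h_{\kappa,p})\circ h_{\kappa,p}^{-1}.
\end{equation*}
We multiply $\omega$ and $V$ by cut-off functions, so that they have compact support in $(p,\zeta)$ and $(p,\xi)$, respectively, and are unchanged on $P\tm J$ and $P\tm C$. Fix $L\geq\log(1/\delta)$ with $\|\partial_\xi V\|\leq L$ for $\kappa\leq1-\ep$. On the flow box define
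\begin{align*}
 \kappa&:=(1-\ep)\,c(\tau)\,c(2-|\eta|),\\
 a&:=L\,c(\tau-2)\,c(3-|\eta|),\\
 \ell&:=c(\tau-3)\,c(2-|\eta|),\\
 g&:=-\log\bigl(1-\ep\,c(\tau-1)\,b(\eta)\,b(2y-2)\bigr)+L\,c(\tau-4)\,c(3-|\eta|),
\end{align*}
where $y$ is a further real variable. The partial derivatives $\kappa_\tau,a_\tau,\ell_\tau,g_\tau$ are nonnegative and vanish for $z\notin B$. We extend them by zero. Our system consists of \eqref{eq_z} and
\begin{equation}\label{eq_sys}
\begin{aligned}
 \dot p&=\nu\,(u_1-p),&&u_1\in P,\\
 \dot\zeta&=(\nu+a_\tau)(u_2-\zeta),&&u_2\in J,\\
 \dot y&=\nu\,(y-u_3)+\ell_\tau\,(1-\omega(p,\zeta))\,y,&&u_3\in[0,1],\\
 \dot\xi&=(\nu+g_\tau)(u_4-\xi)+\kappa_\tau V(\kappa,p,\xi),\qquad&&u_4\in C.
\end{aligned}
\end{equation}
It is smooth, control-affine, and triangular in the order $z,p,\zeta,y,\xi$.

\emph{Step 2.} Fix a control, and regard in each equation the preceding variables as given. By \eqref{eq_nu}, the equations for $p$ and $\zeta$ contract distances uniformly exponentially, and the equation for $y$ does so in backward time. The equation for $\xi$ contracts at an instantaneous rate of at least
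\begin{equation}\label{eq_rate}
 \nu+L\,c'(\tau-4)\,c(3-|\eta|)-L\kappa_\tau,
\end{equation}
which is a continuous function of $z$ alone. The last term is nonzero only on passages through $B$ with $|\eta|\leq2$. On such a passage its integral is at least $-L$, and the middle term contributes $L$ later on the same passage. So the integral of \eqref{eq_rate} over an interval of length $T$ is at least $T/8-1-L$.

Solving the equations successively, we find that each control $u$ has exactly one solution bounded on $\R$, with a bound independent of $u$. Its initial value $\Gamma(u)$ is continuous in $u$, because the graph $\QC$ of $\Gamma$ is closed. Put $Q:=\Gamma(\UC)$.

The variational equations along $\QC$ are block triangular with uniformly bounded coefficients. The diagonal block for $y$ is uniformly expanding and the others are uniformly contracting. A constant rescaling of the five variables makes the off-diagonal blocks as small as we like. The roughness theorem for exponential dichotomies \cite{Cop} then yields (H2) with $\dim E^+=1$.

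To obtain a compact state space, cut off the control term of \eqref{eq_z} outside $|z|\leq100$. No bounded solution is affected, since $|z|$ decreases where $|z|>60$. Now add a point at infinity to each of the five factors. Constant, radial and rotational vector fields extend smoothly to the sphere, and each coefficient of these fields is independent of any given variable near infinity in that variable. So the system extends smoothly to
\begin{equation*}
 M:=\Sp^2\tm\Sp^{N+1}\tm\Sp^1\tm\Sp^1\tm\Sp^{2N}.
\end{equation*}
The set $\QC$ is isolated, because it contains all bounded trajectories. The flow on $\QC$ is conjugate to the shift, so $\QC$ lies in a chain recurrent component $\QC'$. Suppose that the first $j-1$ of the five components of $x$ and $\Gamma(u)$ agree for all $(u,x)\in\QC'$. By the contraction estimates, the subset of $\QC'$ on which the $j$-th components also agree is a nonempty attractor or repeller in $\QC'$. By chain transitivity, it is all of $\QC'$. Induction gives $\QC'=\QC$. Thus $Q$ is a hyperbolic chain control set of index $1$.

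\emph{Step 3.} For $z\in B$ we replace $y$ by the coordinate
\begin{equation*}
 \bar y:=y\,\rme^{-\ell(1-\omega(p,\zeta))}.
\end{equation*}
During a passage through $B$, the variables $\eta$ and $p$ are constant. So is $\bar y$, since $\ell=0$ for $\tau\leq3$ and $\zeta$ is constant for $\tau\geq3$. Put $\rho:=1-\rme^{-g(\tau,\eta,\bar y)}$ and $r:=\rme^{a(\tau,\eta)-a(5,\eta)}$. The values of $\zeta$ attainable at the end of the passage form the interval $r\zeta+(1-r)J$. Define
\begin{equation*}
 Y(\tau,\eta,p,\zeta):=\max_{\zeta'\in r\zeta+(1-r)J}\exp\bigl(-c(2-|\eta|)(1-\omega(p,\zeta'))\bigr).
\end{equation*}
For $p\in P$ and $\zeta\in J$, this function is positive, continuous and nonincreasing in $\tau$. Moreover,
\begin{equation}\label{eq_Y}
 Y=1\quad\mbox{for }\tau\leq2.
\end{equation}
For $|\eta|\geq2$ this is clear. Otherwise $r=\rme^{-L}\leq\delta$, so that $r\zeta+(1-r)J\supset[0,2N]$, and $\omega(p,2i)=1$ for an index $i$ with $p_i\geq2\delta$.

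We claim that the fiber of $Q$ over $z\in Z\setminus B$ is $\Pi:=P\tm J\tm[0,1]\tm C$, and that the fiber over $z\in B$ is given by
\begin{equation}\label{eq_Q}
 p\in P,\qquad\zeta\in J,\qquad0\leq\bar y\leq Y,\qquad\xi\in F(\kappa,\rho,p).
\end{equation}
On $\partial B$ these conditions also describe $\Pi$. For $\tau=0$ and for $|\eta|\geq2$ we have $\kappa=\ell=0$ and $Y=1$. For $\tau=5$ and $|\eta|\leq2$ we have $\rho\geq1-\delta>\frac12$, and $\bar y\leq Y$ means $y\leq1$.

To prove the claim, consider a solution of the first four equations with $p\in P$. Let $F(t)$ be $F(\kappa,\rho,p)$ while $z(t)\in B$, and $C$ otherwise. Then the set of values $\xi(t_1)$ attainable from $F(t_0)$ by varying $u_4$ is exactly $F(t_1)$. Indeed, in the part $0\leq\tau\leq1$ of $B$ the equation for $\xi$ generates the isotopy $h_{\kappa,p}$. Everywhere else it takes a set $F$ to $\lambda F+(1-\lambda)C$, where $\lambda=\exp(-\int(\nu+g_\tau)\,\mathrm dt)$. This operation preserves $C$, and inside $B$ it multiplies $1-\rho$ by $\lambda$, as required.

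Thus $P$, $J$ and $F(t)$ are forward invariant for contracting equations. Comparing with solutions started in these sets in the remote past, we see that every bounded solution satisfies $p\in P$, $\zeta\in J$ and $\xi\in F(t)$. Conversely, a state with $z\in Z$ and these three properties has a bounded past. One keeps $p$ and $\zeta$ constant and $\xi$ in $F(t)$, and $y$ is automatically bounded in backward time.

Such a state therefore belongs to $Q$ if and only if $y$ can be kept bounded in forward time. If $y\notin[0,1]$, its distance from $[0,1]$ grows at rate at least $\nu$ and tends to infinity. Outside $B$, any value $y\in[0,1]$ can be kept constant. From a state over $B$, we can leave $B$ with $y\in[0,1]$ if and only if $0\leq\bar y\leq Y$. By \eqref{eq_Y}, this can be repeated at each later passage. The claim follows, and it shows that $\inner Q\neq\emptyset$.

\emph{Step 4.} Let $Q_B$ be the part of $Q$ over $B$. Choose a point $*\in\Pi$ with $y=0$ whose $\xi$-component is a vertex of $C$. It lies in every fiber of $Q$ over $Z$. Put $Z':=Z\setminus\inner B$. As $B\subset\inner Z$, the inclusions $\partial B\subset Z'$ and $B\subset Z$ are cofibrations. Since $\Pi$ is convex, $Z'\tm\Pi$ strongly deformation retracts onto $(\partial B\tm\Pi)\cup(Z'\tm\{*\})$. Since $Z$ is contractible, it strongly deformation retracts onto $B$. Hence
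\begin{equation*}
 Q\simeq Q_B\cup(Z\tm\{*\})\simeq Q_B.
\end{equation*}

In the coordinates $(\tau,\eta,p,\zeta,\bar y,\xi)$, the set $Q_B$ is definable. Let $Q_\tau$ denote its slice at $\tau$. By \eqref{eq_Y} and \eqref{eq_Q}, the slices are carried into each other by an isotopy for $\tau\in[0,1]$. They increase on $[1,2]$, decrease on $[2,3]$, and increase on $[3,5]$. So the part $\tau\leq3$ of $Q_B$ deformation retracts onto $Q_2$, and the part $\tau\geq3$ onto the contractible set $Q_5\cong[-3,3]\tm\Pi$. The two parts meet in $Q_3$. By \eqref{eq_glue}, it remains to prove that $Q_2\simeq W$ and that $Q_3$ is contractible.

\emph{Step 5.} Let $\tau\in\{2,3\}$. Then $\rho=\ep\,b(\eta)\,b(2\bar y-2)$. Where $|\eta|\geq1$ we have $\rho=0$, and the coordinates $\bar y/Y$ and $h_{\kappa,p}^{-1}(\xi)$ identify this part of $Q_\tau$ with $\{1\leq|\eta|\leq3\}\tm\Pi$. So $Q_\tau$ deformation retracts onto its part $|\eta|\leq1$. There $\kappa=1-\ep$, and $Y$ is independent of $\eta$. Move $\eta$ to $0$ and then $\bar y$ up to $Y$. This does not decrease $\rho$, so the deformation stays in $Q_\tau$.

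For $\tau=2$ we have $Y=1$, and we arrive at $E\tm J\simeq W$.

For $\tau=3$ we have $Y=\rme^{\omega-1}$, and we arrive at
\begin{equation*}
 R:=\bigl\{(p,\zeta,\xi):p\in P,\ \zeta\in J,\ \xi\in F\bigl(1-\ep,\rho^*(\omega(p,\zeta)),p\bigr)\bigr\}.
\end{equation*}
Here $\rho^*(\omega):=\ep\,b(2\rme^{\omega-1}-2)$ is nondecreasing on $[0,1]$, with $\rho^*(0)=0$ and $\rho^*(1)=\ep$. Cut $R$ into the pieces $R_i:=R\cap\{|\zeta-2i|\leq1\}$, $0\leq i\leq N$. Only consecutive pieces intersect. On their intersection $\omega=0$, so it is homeomorphic to $P\tm C$. By \eqref{eq_glue}, it suffices to show that each $R_i$ is contractible.

First move $\zeta$ to $2i$, which does not decrease $\omega$. Afterwards $\omega=c(p_i/\delta-1)$. Next, replace $p$ continuously by the point $p'\in P$ whose $i$-th coordinate is $\max\{p_i,\delta\}$ and whose other coordinates are unchanged. Only points with $\omega=0$ move, so we can carry $\xi$ along by $h_{1-\ep,p'}\circ h_{1-\ep,p}^{-1}$. Finally, raise $p_i$ to $1$, keeping $\xi$ fixed. This stays in $R_i$ by Proposition \ref{prop_family}(i) and (ii). We have deformed $R_i$ onto a copy of $E\cap\{p_i=1\}$, which is contractible by Proposition \ref{prop_family}(iii).
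\end{proof}

We can now answer the question from the introduction. Recall that hyperbolicity includes (H1) and excludes a center bundle.

\begin{theorem}\label{thm_main}
For a finite CW complex $W$ and an integer $k\geq1$ the following are equivalent:
\begin{enumerate}
\item[(i)] $W$ is simply connected.
\item[(ii)] $W$ is homotopy equivalent to a hyperbolic chain control set of index $k$, with nonempty interior, of a $\CC^\infty$ control-affine system on some product of spheres.
\item[(iii)] $W$ is homotopy equivalent to a hyperbolic chain control set of a $\CC^1$ control-affine system on some compact manifold.
\end{enumerate}
Hyperbolic chain control sets of index $0$ are contractible.
\end{theorem}

\begin{proof}
Assume (i). Append to \eqref{eq_sys} $k-1$ independent copies of the equation $\dot y'=y'-u'$, $u'\in[0,1]$. Step 2 of the preceding proof applies to the enlarged system. The index becomes $k$ and $Q$ is replaced by $Q\tm[0,1]^{k-1}$, which proves (ii). Clearly, (ii) implies (iii).

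Assume (iii), and let $f:Q\rightarrow W$ be a homotopy equivalence. By Proposition \ref{prop_restr}, $W$ is connected and the pullback of its universal covering to $Q$ is trivial. So $f$ lifts to the universal covering, and (i) follows. The last assertion is part of the same proposition.
\end{proof}

\begin{remark}
For Peano continua with wild local structure, triviality of all coverings is weaker than simple connectivity. We do not know whether $\pi_1(Q)$ always vanishes in that case. Nor do we know the smallest dimension in which $Q$ can fail to be contractible.
\end{remark}

\section{Application to continuous controllers}\label{sec_appl}

Invariance entropy counts the controls needed to keep a compact set $K\subset Q$ inside $Q$ for a finite time. One may instead ask for controls which work for all positive times and depend continuously on the initial state. Let $n(K,Q)$ be the least number of relatively open sets $K_j$ covering $K$ such that each $K_j$ admits a continuous map $x\mapsto u_x\in\UC$ with $\varphi(\R_+,x,u_x)\subset Q$. This definition and the cup product argument below are modeled on the topological complexity of motion planning \cite{Far}. For index $0$, forward invariance gives $n(K,Q)=1$. For index $1$ there is no universal bound.

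\begin{theorem}\label{thm_appl}
For every $r\geq1$ there are a smooth control-affine system on a compact manifold, a hyperbolic chain control set $Q$ of index $1$ along which the control vector fields span the tangent spaces, and a compact set $K\subset\inner Q$ such that $r<n(K,Q)<\infty$.
\end{theorem}

\begin{proof}
Let $K$ be the chain control set constructed in Proposition \ref{prop_real} for $W=\mathbb{CP}^r$. A homotopy equivalence $f:K\rightarrow\mathbb{CP}^r$ extends continuously to an open neighborhood $\mathcal N$ of $K$. Add a new control term $\alpha v$, $|v|\leq1$, with $v$ acting on all coordinates, to the right-hand side of \eqref{eq_z}, \eqref{eq_sys}. The system remains triangular. For a fixed large $T$, the integrals of $\nu$ and of \eqref{eq_rate} over intervals of length $T$ are at least $2$ along solutions of \eqref{eq_z}. For small $\alpha>0$, they are therefore at least $1$ along perturbed solutions in $|z|\leq100$. So Step 2 of the proof of Proposition \ref{prop_real} applies again, and the bounded trajectories fill a hyperbolic chain control set $Q$ of index $1$. These trajectories are bounded uniformly in $\alpha$, and their limits for $\alpha\rightarrow0$ lie in $K$. Hence $Q\subset\mathcal N$ for small $\alpha$.

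Let $x(\cdot)$ be a bounded trajectory of the original system. For $x'$ near $x(0)$, the curve $x(t)+b(t)(x'-x(0))$ is a bounded trajectory of the new system through $x'$, with a control depending continuously on $x'$. This proves $K\subset\inner Q$ and $n(K,Q)<\infty$.

Now let $K_j$ and $x\mapsto u_x$ be as in the definition of $n(K,Q)$, and let $\Gamma$ be the map of Proposition \ref{prop_graph} for $Q$. The inclusion $K_j\rightarrow Q$ is homotopic to $H_t(x):=\varphi(t,x,u_x)$ for each $t\geq0$. If $x=\Gamma(u)$, then \eqref{eq_concat} gives $H_t(x)=\Gamma(\theta_t(u\wedge u_x))$. For large $t$, \eqref{eq_asym} shows that $H_t$ is uniformly close to $x\mapsto\Gamma(\theta_tu_x)$, so the two maps are homotopic in $\mathcal N$ along short geodesics. The second map factors through the contractible space $\UC$. Thus $f|_{K_j}$ is null-homotopic.

Consequently, a generator of $H^2(K;\mathbb Z)$ restricts to zero on each $K_j$. If $r$ such sets covered $K$, its $r$-th power would vanish, in contradiction to $K\simeq\mathbb{CP}^r$.
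\end{proof}

\begin{remark}
The systems of Proposition \ref{prop_real} violate the Lie algebra rank condition over a part of $B$. The perturbation used above restores it, and shows that every simply connected finite complex is a homotopy retract of a hyperbolic chain control set of index $1$ of a fully actuated system. For such systems we have not proved that the exact homotopy type can be prescribed.
\end{remark}

\end{document}
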